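# How Many Tuning Parameters Does Convex Variable Selection Need? A Sharp Threshold for Separable Penalties on Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization tuned by an information criterion optimizes that criterion over a reduced search space. This article measures the cost of the reduction in terms of the number $d$ of tuning parameters. The setting is a standard Gaussian design with $p$ predictors, a diverging signal-to-noise ratio, and $k$ coefficients equal to $\pm1$ on a random support, where $k\to\infty$ and $k\le p^{1-\alpha}$ for a fixed $\alpha>0$. The penalties are convex, invariant to sign changes, and linear in the tuning parameters. The family is fixed in advance, but an oracle may tune it. For separable penalties, the sample size needed for the search space to contain a consistent estimate is $\{(2k-d)_++o(k)\}\log(p/k)$, and a weighted LASSO attains it. For nonnegative combinations of $d=o(k)$ penalties, separable or not, the LASSO threshold $2k\log(p/k)$ cannot be improved. By contrast, best subset selection over models of size $O(k)$ is consistent with any fixed positive multiple of $k\log(p/k)$ observations.

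**Key Words:** Best subset selection; Information criteria; Neighborly polytopes; Phase transition; Regularization.

## 1. INTRODUCTION

Consider the linear model

$$y=X\beta_0+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\tag{1}$$

where $X$ is $n\times p$ and $\beta_0$ has $k$ nonzero components. Best subset selection minimizes an information criterion

$$\mathrm{IC}(\beta)=n\log\|y-X\beta\|^2+\lambda_0\|\beta\|_0,\tag{2}$$

with $\lambda_0=2$ for AIC and $\lambda_0=\log n$ for BIC. Regularization instead computes a family of penalized estimates and uses (2) to choose among them.

Su (2015) observed that the second practice minimizes (2) along a curve in a $p$-dimensional space. This observation motivates his subtle uprooting method and its successor (Su et al. 2018), which minimize a smooth nonconvex version of (2) over the whole space. McInerney (2026) is a recent proposal of the same kind.

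The observation raises a quantitative question. A LASSO with one tuning parameter traces a curve, while a LASSO with $p$ free weights reaches every subset. How large must the dimension of a convex search space be before it reaches the optimum of (2), and what does each added dimension buy?

Much is known about a single penalty. On Gaussian designs, $\ell_1$ methods need about $2k\log(p/k)$ observations to recover the coefficients (Donoho and Tanner 2009), and about $2k\log(p-k)$ to recover the exact support (Wainwright 2009). Amelunxen et al. (2014) locate the noiseless threshold of any given convex penalty. Celentano and Montanari (2022) prove barriers for broad classes of convex penalties under proportional asymptotics, and Tan, Yang, and Rush (2026) study rotationally invariant designs. Exhaustive search can succeed with far fewer observations (Gamarnik and Zadik 2022).

For several penalties, Oymak et al. (2015) show that combining norms adapted to different structures does no better, in order, than the best single norm. Vaswani and Lu (2010) show the benefit of leaving known variables unpenalized. To our knowledge, no earlier result identifies the best performance over all families with a given, growing number of freely tuned parameters. The difficulty is that the tuned values can carry information about the support.

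In this article, we answer the question for Gaussian designs under conditions (D1)–(D3) below. For separable, sign-invariant convex families that are linear in $d$ tuning parameters, the threshold is

$$n^*=(2k-d)_+\log(p/k).\tag{3}$$

To first order, each tuning parameter replaces $\log(p/k)$ observations, and $2k$ parameters are needed to remove the gap to best subset selection. For nonnegative combinations of arbitrary sign-invariant convex penalties, we show that $o(k)$ parameters give no first-order gain.

Section 2 defines the search space, and Section 3 states the main results. Sections 4 and 5 prove the lower and upper bounds. Section 6 discusses the assumptions.

## 2. REGULARIZATION WITH $d$ TUNING PARAMETERS

### 2.1 The Search Space

A function on $\mathbb R^p$ is *sign-invariant* if it depends on $\beta$ only through $|\beta|=(|\beta_j|)$. A sign-invariant convex function is nondecreasing in each $|\beta_j|$.

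A *$d$-parameter family* consists of continuous functions $R_1,\dots,R_d:\mathbb R^p\to\mathbb R$ and a closed cone $\Theta\subset\mathbb R^d$ such that

$$P_\theta=\theta_1R_1+\cdots+\theta_dR_d$$

is convex and sign-invariant for every $\theta\in\Theta$. The family may depend on $(n,p,k,\sigma)$, but not on $X$, $y$, or $\beta_0$. We consider two kinds.

1. The family is *separable* if each $P_\theta$ is a sum of functions of one coordinate. Examples are the LASSO, ridge, and elastic net, with weights ranging over the nonnegative part of a linear space.
2. The family is *nonnegative* if $\Theta=[0,\infty)^d$. Each $R_i$ is then an arbitrary sign-invariant convex function, such as a group LASSO penalty with overlaps or a sorted $\ell_1$ norm.

The *search space* $\mathcal B$ is the set of all $\hat\beta$ with $X\hat\beta\ne y$ that solve

$$\min_\beta\ \tfrac12\|y-X\beta\|^2+P_\theta(\beta)\tag{4}$$

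for some $\theta\in\Theta$. Exact interpolants are excluded because (2) is undefined at them and because $\theta=0$ produces all of them. A statement about every point of $\mathcal B$ applies to every tuning rule that returns such a point, including a rule that knows $\beta_0$.

### 2.2 Polynomial Weights

Far fewer than $p$ parameters suffice to reach all small subsets.

**Proposition 1.** Let $R_i(\beta)=\sum_j j^{i-1}|\beta_j|$ for $i=1,\dots,2m+1$, and let $\Theta$ be the set of $\theta$ for which all the resulting weights are nonnegative. For every $(X,y)$, the search space contains every noninterpolating least-squares fit on at most $m$ variables.

*Proof.* For $|S|\le m$, the weights $w_j=t\prod_{s\in S}(j-s)^2$ with $t>0$ belong to the family. They vanish on $S$ and are at least $t$ elsewhere. For large $t$, a least-squares fit on $S$ satisfies the optimality conditions of (4). $\square$

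This polynomial is the classical witness for the neighborliness of cyclic polytopes (Gale 1963). Donoho and Tanner (2005) use neighborliness for the design matrix, whereas here it is used for the weights. The next section shows that two parameters per variable is the best possible rate for separable families, even for approximate recovery of a typical support.

## 3. THE SELECTION THRESHOLD

Write $L=\log(p/k)$, and let w.p.a.1 mean "with probability approaching one." We assume the following throughout.

(D1) $k\to\infty$ and $k\le p^{1-\alpha}$ for a fixed $\alpha>0$.

(D2) The entries of $X$ are iid $\mathcal N(0,1)$. The support $S_0$ of $\beta_0$ is uniform among sets of size $k$, and the nonzero components are $\pm1$. The quantities $X$, $\varepsilon$, and $\beta_0$ are independent.

(D3) $0<\sigma^2=o(k)$.

Since $\|\beta_0\|^2=k$, we call an estimate consistent if $\|\hat\beta-\beta_0\|^2=o_P(k)$. An error $\|\hat\beta-\beta_0\|=O(\sigma)$ is enough for this.

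**Theorem 1.** Assume (D1)–(D3), fix $\gamma\in(0,2)$, and let $d\ge1$ be any sequence. There are $c,C>0$ depending only on $\gamma$ such that the following hold.

(i) Suppose $n\le n^*-\gamma kL$. For every separable $d$-parameter family, w.p.a.1 every $\hat\beta\in\mathcal B$ satisfies

$$\|\hat\beta-\beta_0\|^2\ge ck\qquad\text{and}\qquad|\operatorname{supp}(\hat\beta)\,\triangle\,S_0|\ge ck.$$

(ii) Suppose $n\ge n^*+\gamma kL$. There is a $d$-parameter weighted LASSO family for which w.p.a.1 some $\hat\beta\in\mathcal B$ has $\|\hat\beta-\beta_0\|\le C\sigma$.

(iii) If $n\ge\{(2k-d)_++\gamma k\}\log p$, the point in (ii) can be taken to have support exactly $S_0$.

The second inequality in (i) shows that refitting does not help to find the true model, since that model is absent from the search space. When $\log k=o(\log p)$, parts (i) and (iii) make (3) the threshold for exact selection as well.

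**Theorem 2.** Assume (D1)–(D3) and fix $\gamma\in(0,2)$. There are $c,C>0$ depending only on $\gamma$ such that the following hold.

(i) Suppose $n\le(2-\gamma)kL$ and $d\le ck$. For every nonnegative $d$-parameter family, w.p.a.1 every $\hat\beta\in\mathcal B$ satisfies $\|\hat\beta-\beta_0\|^2\ge ck$.

(ii) Suppose $d/k\to\delta\in(0,\infty)$ and $n\ge\{2(1-e^{-3/\delta})+\gamma\}kL$. There is a nonnegative $d$-parameter family for which w.p.a.1 some $\hat\beta\in\mathcal B$ has $\|\hat\beta-\beta_0\|\le C\sigma$.

Thus $k$ is the exact order of the number of nonnegative multipliers needed to improve on the LASSO threshold. We now translate these results into values of the criterion (2).

**Proposition 2.** Assume (D1)–(D3). Fix $A\ge1$ and $\gamma>0$, and suppose $n\ge\gamma kL$ and $0\le\lambda_0\le A\log p$. Then w.p.a.1, uniformly over $\|\beta\|_0\le Ak$,

$$\mathrm{IC}(\beta)=n\log\{n(\sigma^2+\|\beta-\beta_0\|^2)\}+O(n).\tag{5}$$

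*Proof.* We use the following standard fact here and later (Davidson and Szarek 2001). For an $n\times m$ standard Gaussian matrix $G$, except with probability $2e^{-t^2/2}$,

$$\big|\,\|Gu\|-\sqrt n\,\big|\le\sqrt m+t\quad\text{for all unit vectors }u.\tag{6}$$

Let $Z=[X,\varepsilon]$. Then $y-X\beta=Zu$, where $u=(\beta_0-\beta,\sigma)$ has at most $m=\lceil(A+2)k\rceil$ nonzero components. There are $e^{O(n)}$ supports of size $m$, and $m=o(n)$. By (6) and a union bound, w.p.a.1 $\|Zu\|\le C_1\sqrt n\|u\|$ for all $m$-sparse $u$.

For a fixed unit vector, $\Pr(\|Zu\|\le2c_1\sqrt n)\le(2c_1\sqrt e)^n$. Apply this to a $(c_1/C_1)$-net of the unit sphere on each support. Each net has $e^{o(n)}$ points. For a small constant $c_1$, it follows that w.p.a.1 $\|Zu\|\ge c_1\sqrt n\|u\|$ for all $m$-sparse $u$. Finally, $\lambda_0\|\beta\|_0=O(n)$ by (D1). $\square$

Let $\tilde\beta$ minimize IC over $\|\beta\|_0\le Ak$. By (5), w.p.a.1 $\|\tilde\beta-\beta_0\|=O(\sigma)$ and

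$$\mathrm{IC}(0)-\mathrm{IC}(\tilde\beta)=n\log(k/\sigma^2)+O(n).$$

Best subset selection is therefore consistent for every fixed $\gamma>0$. The share of its improvement over the empty model that a search space can attain is

$$\mathrm{eff}=\sup\left\{\frac{\mathrm{IC}(0)-\mathrm{IC}(\beta)}{\mathrm{IC}(0)-\mathrm{IC}(\tilde\beta)}:\ \beta\in\mathcal B\cup\{0\},\ \|\beta\|_0\le Ak\right\}.$$

Since $k/\sigma^2\to\infty$, equation (5) gives an all-or-nothing conclusion.

**Corollary 1.** Under the conditions of Proposition 2, $\mathrm{eff}\to0$ in probability in the settings of Theorems 1(i) and 2(i). In the setting of Theorem 1(iii), $\mathrm{eff}\to1$ in probability.

## 4. PROOFS OF THE LOWER BOUNDS

The proof first removes the design from the problem, at a cost of about $e^{n/2}$ in probability. It then counts the supports that a family can single out when only $\theta$ varies.

Throughout this section, $n\le2kL$, $\tau=\sqrt L$, and $\eta\in(0,1/12]$ is fixed. Let $X_j$ be the $j$th column of $X$, and let $1_S$ be the indicator vector of $S$. Inequalities and minima of vectors are componentwise. For $0<m\le p$,

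$$\sum_{i\le m}\binom pi\le(ep/m)^m\le e^{mL+k}.\tag{7}$$

By (6), (7), and (D3), the following hold w.p.a.1:

$$\max_j\|X_j\|\le p,\quad\|X_{S_0}\|\le\sqrt n+2\sqrt k,\quad\max_{|T|\le k}\|X_T\|\le3\tau\sqrt k,\quad\sigma\|\varepsilon\|\le\eta^2k\tau.\tag{8}$$

### 4.1 Removing the Design

Call $(\theta,x)$ *admissible* for a $k$-set $S$ if $\theta\in\Theta$, $0\le x\le1_S$, and $\|1_S-x\|\le\eta^2\sqrt k$. Let $E$ be the event that some unit vector $v\in\mathbb R^n$ and some pair admissible for $S_0$ satisfy

$$P_\theta(z)\ge P_\theta(x)+\langle|X^Tv|,\,z-1_{S_0}\rangle-3\eta^2k\tau\quad\text{for all }z\in[0,1]^p.\tag{9}$$

This event and the sets used below are projections of closed sets, so they are measurable.

**Lemma 1.** Suppose (8) holds and $\hat\beta\in\mathcal B$.

(a) If $\|\hat\beta-\beta_0\|^2\le\eta^4k$, then $E$ occurs.

(b) If the family is separable and $|\operatorname{supp}(\hat\beta)\triangle S_0|\le\eta^4k$, then $E$ occurs for a $d$-parameter weighted LASSO family that depends only on the given family.

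*Proof.* Put $r=y-X\hat\beta$, $v=r/\|r\|$, and $g=|X^Tv|$. After rescaling $\theta$, the optimality condition of (4) is $X^Tv\in\partial P_\theta(\hat\beta)$.

(a) Give $z$ the signs of $X^Tv$. The subgradient inequality and sign invariance yield

$$P_\theta(z)\ge P_\theta(\hat\beta)+\langle g,z\rangle-v^TX\hat\beta.$$

Moreover, $v^TX\hat\beta=v^Ty-\|r\|\le\langle g,1_{S_0}\rangle+\sigma\|\varepsilon\|$. Take $x=\min(|\hat\beta|,1_{S_0})$. Then $(\theta,x)$ is admissible and $P_\theta(\hat\beta)\ge P_\theta(x)$, which gives (9).

(b) Let $w_j(\theta)$ be the right derivative at zero of $t\mapsto P_\theta(te_j)$. It exists and is linear on the span of $\Theta$. Hence $\sum_jw_j(\theta)|\beta_j|$ defines a $d$-parameter family.

Let $\hat S=\operatorname{supp}(\hat\beta)$. Optimality and convexity give $g_j\ge w_j$ on $\hat S$ and $g_j\le w_j$ off $\hat S$. With $x=1_{S_0\cap\hat S}$, a comparison of coordinates gives

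$$\langle w,z-x\rangle\ge\langle g,z-1_{S_0}\rangle-\sum_{j\in\hat S\setminus S_0}g_j.$$

By Cauchy–Schwarz and (8), the last sum is at most $\eta^2\sqrt k\cdot3\tau\sqrt k$. $\square$

Say that $h\in\mathbb R^p$ *exposes* a $k$-set $S$ if $\|h_S\|\le3\tau\sqrt k$ and some pair admissible for $S$ satisfies

$$P_\theta(z)\ge P_\theta(x)+\langle h,z-1_S\rangle+\eta\tau\|z-1_S\|_1-3\eta^2k\tau\quad\text{for all }z\in[0,1]^p.\tag{10}$$

Since $\langle h,1_S-x\rangle\le3\eta^2k\tau$, this implies

$$\eta\tau\|z-1_S\|_1\le6\eta^2k\tau+P_\theta(z)-P_\theta(x)+\langle h,x-z\rangle.\tag{11}$$

Let $M$ be the largest number of sets exposed by a single $h$. This number does not involve the data.

**Lemma 2.** For every family, $\Pr(E)\le o(1)+M\exp\{n/2-(1-5\eta)kL\}$.

*Proof.* For a $k$-set $S$, let $A_S$ be the set of $a\in[0,\infty)^{S^c}$ with the following property. There are a pair $(\theta,x)$ admissible for $S$ and a vector $u\in[0,\infty)^S$ with $\|u\|\le\sqrt n+2\sqrt k$ such that, for all $z\in[0,1]^p$,

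$$P_\theta(z)\ge P_\theta(x)-\sum_{j\in S}u_j(1-z_j)+\sum_{j\notin S}(a_j-1)z_j-3\eta^2k\tau.\tag{12}$$

The set $A_S$ is decreasing: if $0\le a'\le a$ and $a\in A_S$, then $a'\in A_S$.

*Step 1: the residual direction.* Fix a $(1/p)$-net of the unit sphere in $\mathbb R^n$ with at most $(3p)^n$ points. If $E$ and (8) hold, the net point $v_0$ nearest to $v$ satisfies $|X_j^T(v-v_0)|\le1$ for all $j$. Therefore $|X_{S_0^c}^Tv_0|\in A_{S_0}$, with $u=|X_{S_0}^Tv|$.

We use the sprinkling device of random graph theory (Bollobás and Thomason 1987). Let $F$ be the distribution function of $|\mathcal N(0,1)|$ and let $N=\lceil\log^3p\rceil$. Let $\xi\in\mathbb R^p$ have iid components with distribution function $F^{1/N}$, and put $\pi_S=\Pr(\xi_{S^c}\in A_S)$.

The componentwise maximum of $N$ independent copies of $\xi$ has the law of $|X^Tv_0|$. If its restriction to $S^c$ lies in $A_S$, so does that of every copy. Hence

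$$\Pr\{E\text{ and (8)}\mid S_0=S\}\le(3p)^n\pi_S^N.\tag{13}$$

Since $n\log(3p)=O(k\log^2p)$, this tends to zero uniformly over those $S$ with $\pi_S\le e^{-k}$.

*Step 2: most supports have small $\pi_S$.* Define $h_j=\xi_j-1-\eta\tau$ for all $j$. Suppose that $\xi_{S^c}\in A_S$ with witness $u$, and that

$$u_j+2\eta\tau+1\le\xi_j\le u_j+2\eta\tau+2\quad\text{for all }j\in S.\tag{14}$$

Then $u_j+\eta\tau\le h_j\le u_j+\eta\tau+1$ on $S$. So (12) implies (10), and $\|h_S\|\le3\tau\sqrt k$ for large $k$. Thus $h$ exposes $S$.

The density of $\xi_j$ at $t>0$ is at least $F'(t)/N\ge e^{-t^2/2}/(2N)$. Given $\xi_{S^c}$, the probability of (14) is therefore at least

$$(2N)^{-k}\exp\{-\tfrac12(\sqrt n+2\eta\tau\sqrt k+4\sqrt k)^2\}\ge\exp\{k-n/2-5\eta kL\}$$

for large $k$. The last step uses $n\le2kL$, $2\sqrt2+2\eta<5$, and $\log N=o(L)$.

No $h$ exposes more than $M$ sets. Summing over $S$ gives

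$$\sum_S\pi_S\le M\exp\{n/2+5\eta kL-k\}.$$

There are at least $e^{kL}$ sets of size $k$. By Markov's inequality, the fraction with $\pi_S>e^{-k}$ is at most $M\exp\{n/2-(1-5\eta)kL\}$. Together with (13), this proves the lemma. $\square$

### 4.2 Separable Families

We use the upper bound theorem of McMullen (1970) in the following form: a $D$-dimensional polytope with at most $p$ vertices has at most $2\binom p{\lfloor D/2\rfloor}$ facets. The halving of the dimension in this bound is the reason that each variable costs two parameters.

**Lemma 3.** For a separable family with $d\le2k$,

$$\log M\le dL/2+12\eta kL+o(kL).$$

*Proof.* Fix $h$. Define $a_j\in\mathbb R^d$ by $\langle a_j,\theta\rangle=P_\theta(e_j/2)-P_\theta(0)$, and put

$$T_\theta=\{j:\langle a_j,\theta\rangle<h_j/2\}.$$

Let $S$ be exposed by $h$, with witness $(\theta,x)$. Form $z$ from $x$ by two changes. Set $z_j=1/2$ for $j\in T_\theta\setminus S$, and set $z_j=0$ for those $j\in S\setminus T_\theta$ with $x_j\ge1/2$.

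Neither change increases the separable function $P_\theta-\langle h,\cdot\rangle$. For the first, this is the definition of $T_\theta$. For the second, convexity gives

$$P_\theta(x_je_j)-P_\theta(0)\ge2x_j\langle a_j,\theta\rangle\ge h_jx_j.$$

By (11), $\|z-1_S\|_1\le6\eta k$. Each element of $S\triangle T_\theta$ contributes at least $1/2$ to this norm, so

$$|S\triangle T_\theta|\le12\eta k,\qquad|T_\theta|\le2k.\tag{15}$$

We count the sets $T_\theta$ of size at most $2k$ by the sampling argument of Clarkson and Shor (1989). Let $D=d+1$ and $q_j=(a_j,h_j/2)\in\mathbb R^D$. An affine hyperplane strictly separates the points indexed by $T_\theta$ from the others. Only finitely many sets $T_\theta$ occur, so we may perturb the points into general position while keeping all these separations.

For such a set $T$, consider the affine functions that are nonpositive at $q_j$ for $j\in T$ and nonnegative at the other points. They form a nonzero pointed polyhedral cone. An extreme ray of this cone vanishes at exactly $D$ points and is negative at no more than $2k$ points. Thus $T$ is determined by an oriented hyperplane with these two properties and a subset of its $D$ points.

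Let $f$ be the number of these oriented hyperplanes. Retain each point independently with probability $1/2$. Say that a hyperplane survives if its $D$ points are retained and no point on its negative side is retained. This has probability at least $2^{-D-2k}$.

If more than $D$ points are retained, the survivors give distinct facets of their convex hull. Otherwise there are at most two survivors. Hence $f\le2^{D+2k+1}\binom p{\lfloor D/2\rfloor}$.

By (7), the number of sets $T_\theta$ of size at most $2k$ is at most

$$2^Df\le\exp\{(d+1)L/2+O(k)\}.$$

By (15) and (7), each accounts for at most $e^{12\eta kL+k}$ exposed sets. $\square$

*Proof of Theorem 1(i).* The hypothesis implies $d\le2k$, $n\le 2kL$, and $n/2+dL/2\le(1-\gamma/2)kL$. Take $\eta=\gamma/36$. For every separable family, Lemmas 2 and 3 give

$$\Pr(E)\le o(1)+\exp\{(17\eta-\gamma/2+o(1))kL\}\to0.$$

Apply this to the given family and to the family in Lemma 1(b). Both conclusions follow with $c=\eta^4$. $\square$

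### 4.3 Nonnegative Families

Without separability, the exposed sets need not be close to halfspaces. We instead pass to a large collection of exposed sets whose average changes little on further conditioning. Averaging within that collection then lowers all $d$ penalties at once. The first step is in the spirit of the entropy-efficient decompositions of Eldan (2020).

**Lemma 4.** For a nonnegative family with $d\le\eta^5k$, we have $\log M\le57\eta kL+O(k)$.

*Proof.* Fix $h$ and let $\mathcal F$ be the collection of sets that it exposes, assumed nonempty. Choose a witness $(\theta_S,x_S)$ for each $S\in\mathcal F$. For a nonempty $\mathcal C\subset\mathcal F$, let $\mu(\mathcal C)=|\mathcal C|/|\mathcal F|$, and let $b_{\mathcal C}$ be the average of $x_S$ over $\mathcal C$.

Define

$$\Psi(b)=\sum_jb_j\log b_j,\qquad K(a,b)=\sum_j\{a_j\log(a_j/b_j)-a_j+b_j\}.$$

Below, $a_j=0$ whenever $b_j=0$, and such coordinates are omitted. Each summand of $K$ is nonnegative and has second derivative $1/a_j$ in $a_j$. Taylor expansion at $b_j$ gives

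$$\sum_j(b_j-a_j)_+^2/b_j\le2K(a,b).\tag{16}$$

*Step 1: a large stable cell.* Choose a partition of $\mathcal F$ that maximizes

$$J=\sum_{\mathcal C}\mu(\mathcal C)\{\eta\Psi(b_{\mathcal C})+\log\mu(\mathcal C)\}.$$

Since $\|b_{\mathcal F}\|_1\le k\le p/e$, Jensen's inequality gives $\Psi(b_{\mathcal F})\ge-kL$. Comparison with the trivial partition shows that $J\ge-\eta kL$. As $\Psi\le0$ on $[0,1]^p$, some cell $\mathcal C$ has

$$\mu(\mathcal C)\ge e^{-\eta kL}.\tag{17}$$

Fix this cell and write $b=b_{\mathcal C}$.

Let $\mathcal C'\subset\mathcal C$ contain a fraction $u\in(0,1)$ of the cell, and let $\mathcal C''$ be the rest. Splitting the cell changes $J$ by $\mu(\mathcal C)$ times

$$\eta\{uK(b_{\mathcal C'},b)+(1-u)K(b_{\mathcal C''},b)\}-H(u),$$

where $H(u)\le u\log(e/u)$ is the binary entropy. The change cannot be positive, so

$$K(b_{\mathcal C'},b)\le\eta^{-1}\log(e/u).\tag{18}$$

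This also holds for $u=1$.

*Step 2: a competitor for all penalties.* Let $\mathbb E$ denote the average over $S\in\mathcal C$. For $i\le d$, put

$$\mathcal C_i(S)=\{S'\in\mathcal C:R_i(x_{S'})\le R_i(x_S)\},\qquad u_i(S)=|\mathcal C_i(S)|/|\mathcal C|.$$

With $m=|\mathcal C|$, ranking the values of $R_i$ gives $\mathbb E\log(1/u_i)\le m^{-1}\sum_{l=1}^m\log(m/l)\le1$. Define

$$z_S=\min\{b,\ b_{\mathcal C_1(S)},\dots,b_{\mathcal C_d(S)}\}.$$

Monotonicity and Jensen's inequality give $R_i(z_S)\le R_i(x_S)$ for every $i$. Since $\theta_S\ge0$, we have $P_{\theta_S}(z_S)\le P_{\theta_S}(x_S)$. By (16) and (18),

$$\mathbb E\sum_j\frac{(b_j-z_{S,j})^2}{b_j}\le2\sum_{i=1}^d\mathbb E\,K(b_{\mathcal C_i(S)},b)\le\frac{4d}\eta\le4\eta^4k.$$

Also $\sum_jb_j\le k$ and $\sum_jb_jh_j^2\le\mathbb E\|h_S\|^2\le9\tau^2k$. Two applications of Cauchy–Schwarz give

$$\mathbb E\|b-z_S\|_1\le2\eta^2k,\qquad\mathbb E\langle h,b-z_S\rangle\le6\eta^2k\tau.\tag{19}$$

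*Step 3: the cell is concentrated.* Apply (11) with $z=z_S$ and average, using $\mathbb Ex_S=b$ and (19). This gives $\mathbb E\|z_S-1_S\|_1\le12\eta k$, and hence $\mathbb E\|b-1_S\|_1\le14\eta k$.

Let $T=\{j:b_j>1/2\}$. Then $|S\triangle T|\le2\|b-1_S\|_1$, so at least half of the cell satisfies $|S\triangle T|\le56\eta k$. By (7), $|\mathcal C|\le2e^{56\eta kL+k}$. Combining this with (17) completes the proof. $\square$

*Proof of Theorem 2(i).* Take $\eta=\gamma/126$ and $c=\eta^5$. Lemmas 2 and 4 give

$$\Pr(E)\le o(1)+\exp\{(62\eta-\gamma/2+o(1))kL\}\to0.$$

Now apply Lemma 1(a). $\square$

## 5. PROOFS OF THE UPPER BOUNDS

The following lemma adapts standard arguments to unequal weights. Part (a) follows Chandrasekaran et al. (2012), and part (b) follows Wainwright (2009).

**Lemma 5.** Fix $\gamma>0$ and condition on $\beta_0$. Let the weights $w$ be nonrandom, with $0\le w_j\le1$ on $S_0$ and $w_j\ge1$ off $S_0$. Put $W=\sum_{j\in S_0}w_j^2$ and $\|\beta\|_w=\sum_jw_j|\beta_j|$. Consider (4) with the penalties $\lambda\|\beta\|_w$, $\lambda\ge0$.

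(a) If $n\ge(2W+\gamma k)L$, then w.p.a.1 some noninterpolating solution has $\|\hat\beta-\beta_0\|\le C_\gamma\sigma$.

(b) If $n\ge(2W+\gamma k)\log p$, then w.p.a.1 some such solution has support $S_0$.

*Proof.* (a) Let $\hat\beta$ minimize $\|y-X\beta\|^2$ subject to $\|\beta\|_w\le\|\beta_0\|_w$. The constraint is polyhedral, so a minimizer and a Lagrange multiplier $\lambda\ge0$ exist. Let $\mathcal K$ be the cone generated by the feasible differences $\beta-\beta_0$.

We use the theorem of Gordon (1988). Let $G$ be a standard Gaussian matrix with $n$ rows and $g$ a standard Gaussian vector. For a closed cone, let $\omega=\mathrm E\sup\langle g,u\rangle$, with the supremum over its unit vectors $u$. Then, with probability at least $1-e^{-t^2/2}$, all these unit vectors satisfy $\|Gu\|\ge\sqrt{n-1}-\omega-t$.

Apply this to $G=[X,\varepsilon]$ and the cone $\mathcal K\times\mathbb R$. Every element of $\sqrt{2L}\,\partial\|\beta_0\|_w$ has nonpositive inner product with all of $\mathcal K$. Also $\mathrm E(|g_j|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Therefore

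$$\omega^2\le1+\mathrm E\operatorname{dist}^2\big(g,\sqrt{2L}\,\partial\|\beta_0\|_w\big)\le1+k+2LW+pe^{-L}=2LW+2k+1.$$

Since $W\le k$, we have $\omega^2/n\le2/(2+\gamma)+o(1)$. So w.p.a.1

$$c_\gamma\sqrt n\,(\|\hat\beta-\beta_0\|^2+\sigma^2)^{1/2}\le\|y-X\hat\beta\|\le\sigma\|\varepsilon\|\le2\sigma\sqrt n.$$

This gives the error bound and shows that $X\hat\beta\ne y$.

(b) Write $S=S_0$, $\Gamma=X_S^TX_S$, and $s=(w_j\beta_{0j})_{j\in S}$. Take $\lambda=\kappa n$ with $\kappa=2\sigma/\sqrt{\gamma k}$, so that $\kappa\to0$. Let $\hat\beta$ vanish off $S$, and set

$$\hat\beta_S=\beta_{0,S}+\Delta,\qquad\Delta=\Gamma^{-1}(\sigma X_S^T\varepsilon-\lambda s).$$

The residual $r$ satisfies $X_S^Tr=\lambda s$. It is nonzero almost surely and is independent of $X_{S^c}$. By (6), $\|n\Gamma^{-1}-I\|=O_P(\sqrt{k/n})=o_P(1)$. Hence $\|\Delta\|\le C_\gamma\sigma$ w.p.a.1, and

$$\|r\|^2\le\sigma^2\|\varepsilon\|^2+\lambda^2s^T\Gamma^{-1}s\le\{1+o_P(1)\}\frac{\lambda^2}n\Big(\frac{\gamma k}4+W\Big).$$

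It follows that w.p.a.1 $\max_{j\notin S}|X_j^Tr|\le\|r\|\sqrt{2\log p}<\lambda$.

It remains to check the signs. Given $X_S$, the components of $\sigma\Gamma^{-1}X_S^T\varepsilon$ are centered Gaussian, with variances at most $2\sigma^2/n$ w.p.a.1. Their largest absolute value is $O_P(\sigma\sqrt{\log k/n})=o_P(1)$.

If $s\neq0$, write $n\Gamma^{-1}s=as+e$ with $e\perp s$. Then $a=O_P(1)$ and $\|e\|=O_P(k/\sqrt n)$. The law of $e$ is invariant under rotations fixing $s$, so

$$\|e\|_\infty=O_P\big(\|e\|\sqrt{\log k/k}\big)=O_P(1).$$

As $\kappa\to0$, we obtain $\|\Delta\|_\infty=o_P(1)$. Thus $\hat\beta$ has the signs of $\beta_0$ and satisfies all the optimality conditions. $\square$

*Proof of Theorem 1(ii) and (iii).* If $d=1$, use the ordinary LASSO, for which $W=k$. Otherwise put $m=\lfloor(d-2)/2\rfloor$. Let $B$ consist of the first $\lfloor p\min\{1,(m/k-\gamma/5)_+\}\rfloor$ variables. Use the $2m+1$ polynomial penalties of Proposition 1 on $B$, and the single penalty $\sum_{j\notin B}|\beta_j|$ on the rest. This requires at most $d$ parameters.

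The count $|S_0\cap B|$ is hypergeometric with variance at most $k$. So w.p.a.1,

$$|S_0\cap B|\le m,\qquad|S_0\setminus B|\le(k-d/2)_++\gamma k/4.$$

Choose $w_j=\prod_{s\in S_0\cap B}(j-s)^2$ on $B$ and $w_j=1$ off $B$. Then $W=|S_0\setminus B|$. In both cases Lemma 5 applies with $\gamma/2$ in place of $\gamma$. $\square$

*Proof of Theorem 2(ii).* Divide the variables into $\lfloor d/3\rfloor$ groups of nearly equal size. Give each group three weighted $\ell_1$ penalties, with weights $1$, $p^j$, and $p^{-j}$.

In a group that contains exactly one element $s$ of $S_0$, choose $w_j=(p^{j-s}+p^{s-j})/p$. This equals $2/p$ at $s$ and is at least one elsewhere in the group. In all other groups choose $w_j=1$.

A given element of $S_0$ is alone in its group with probability tending to $e^{-3/\delta}$. Two given elements are both alone with probability tending to $e^{-6/\delta}$. By Chebyshev's inequality, $W=k(1-e^{-3/\delta})+o_P(k)$. Lemma 5(a), with $\gamma/2$ in place of $\gamma$, completes the proof. $\square$

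## 6. DISCUSSION

For the families and designs studied here, the results make Su's objection to reduced search spaces precise. Below the threshold, even oracle tuning attains a vanishing share of the available improvement in the information criterion. For separable penalties, the dimension that closes the gap is $2k$ to first order.

Some structural assumptions on the family are necessary.

1. *Convexity.* Criterion (2) under a size cap is nonconvex, has a fixed penalty level, and is consistent by Proposition 2.
2. *Linearity in $\theta$.* A polygonal curve with a single parameter can visit every weight vector needed in Proposition 1.
3. *Sign invariance.* Without it, two parameters suffice, as follows. Let $V$ be the finite set of possible values of $\beta_0$, and let $\ell$ be an affine function that is positive and one-to-one on $V$. Put $R_1=-\ell$ and
$$R_2(\beta)=\min_\pi\Big\{\sum_{v\in V}\pi_v\ell(v)^2+C\Big\|\beta-\sum_{v\in V}\pi_vv\Big\|\Big\},$$
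where $\pi$ ranges over probability vectors. Both functions are convex. For large $C$ and each $v\in V$, the function $2\ell(v)R_1+R_2$ is coercive and has $v$ as its only minimizer. Large multiples of it therefore bring the solution of (4) arbitrarily close to $v$.

The upper bounds show that a good tuning value exists. They do not give a fast way to find it. The lower bounds do not cover penalties built from the data, such as the adaptive LASSO, or penalties without sign invariance, such as the fused LASSO. The exact threshold for nonseparable families with $d$ proportional to $k$ remains open, as does the extension of (3) to correlated predictors.
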